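# Daily data identify the covariance function and the roughness of log-normal stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the log-normal stochastic volatility model is nonparametrically identified at any fixed sampling frequency. Suppose the autocovariance function of log-volatility is eventually strictly monotone and vanishes no faster than exponentially. Then the law of daily integrated variance determines it at every real lag, among all autocovariance functions. Without drift and leverage, the law of squared daily returns is enough. The Hurst index is identified even without the condition on long lags, although second-order moments do not identify it. We construct a strongly consistent GMM estimator of the entire function. Under a shape restriction, identification survives leverage, price jumps, microstructure noise, an unknown diurnal pattern and an unknown marginal distribution of volatility.

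## 1 Introduction

Roughness concerns arbitrarily short lags, yet much of the evidence for it comes from one observation per day (Gatheral, Jaisson and Rosenbaum, 2018). Whether such evidence reflects the data or the model is disputed (Cont and Das, 2024; Li, Phillips, Shi and Yu, 2025).

The literature offers two responses. One lets the sampling interval shrink (Fukasawa, Takabatake and Westphal, 2022; Chong, Hoffmann, Liu, Rosenbaum and Szymanski, 2024). This is the setting of the nonparametric test of Chong and Todorov (2024). The other fixes the interval and imposes a parametric family, which extrapolates from long lags to short ones. Bolko, Christensen, Pakkanen and Veliyev (2023), henceforth BCPV, take this route with GMM, and Bennedsen, Christensen and Christensen (2026) take it with composite likelihood. Both papers assume identification.

Some extrapolation appears unavoidable because of aliasing: a regularly sampled Gaussian process does not determine its continuous-time autocovariance function (Phillips, 1973; Hansen and Sargent, 1983). The classical remedies use additional structure, such as a reversible Markov law (Hansen and Scheinkman, 1995), which rough volatility does not have.

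In this paper, we prove that the general log-normal model of BCPV is free of aliasing, under a condition on long lags alone. The autocovariance function may have any shape on any bounded range of lags, and the competing model is unrestricted. The condition holds for the fractional Ornstein–Uhlenbeck (fOU) process at every parameter value. Hence no other stationary Gaussian log-volatility generates the same daily data.

The mechanism is as follows. A burst of volatility shifts later log-volatility by a multiple of the autocovariance function. If the burst is remote and large enough, it multiplies the variance on a few given days by a nonconstant intraday profile. That profile moves with the time of day of the burst, which can be read from another daily observation. Daily totals then reveal weighted intraday integrals, and these determine the autocovariance function.

A second argument, based on the joint upper tail of four observations, requires a shape restriction but almost no knowledge of the measurement error or of the marginal law of volatility.

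The tools have precedents. Hinich and Wolinsky (1988) use higher-order moments to detect aliasing. Liu (2012) shows, for smooth fields, that a large exponential integral is caused by a single peak. Komorowski and Wiśniewolski (2026) study lower tails through Cameron–Martin shifts generated by point configurations. Variational formulas for joint Gaussian extremes appear in Dębicki, Kosiński, Mandjes and Rolski (2010) and Adler, Moldavskaya and Samorodnitsky (2014). To our knowledge, the inverse problem studied here has not been solved before.

Section 2 describes the model and the limits of second-order moments. Section 3 contains the identification and consistency theorems, and Section 4 concludes. Proofs are collected in the appendix.

## 2 The setting

Time is measured in days. The log-price follows $dX_t=\mu_t\,dt+\sigma_t\,dW_t$, with

$$\sigma_t^2=\xi\exp\big(Y_t-\tfrac12\kappa(0)\big),\qquad \xi>0. \tag{1}$$

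Here $(Y_t)_{t\in\mathbb R}$ is a centered stationary Gaussian process with continuous paths and autocovariance function (acf) $\kappa$, where $\kappa(0)>0$. We call any such pair $\theta=(\xi,\kappa)$ a *model*.

Put $\psi=\kappa(0)-\kappa$. Since $2\psi(u)=\mathbb E[(Y_u-Y_0)^2]$,

$$\psi(u+v)\le2\psi(u)+2\psi(v),\qquad |\kappa(u+v)-\kappa(u)|^2\le2\kappa(0)\psi(v). \tag{2}$$

In particular, $\psi(u)>0$ for all $u\ne0$ unless $\kappa$ is periodic. The model has *Hurst index* $H$ if $\psi(u)=u^{2H+o(1)}$ as $u\downarrow0$.

We observe a daily series $(V_t)$ under one of two schemes, indexed by a known and fixed $n$.

- For $n=\infty$, $V_t$ is the integrated variance $IV_t=\int_{t-1}^t\sigma_s^2\,ds$. Drift and leverage are unrestricted.
- For $n\in\mathbb N$, $V_t$ is the realized variance of $n$ equidistant returns, $\mu=0$, and $W$ is independent of $Y$. For $n=1$ this is the squared daily return.

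Let $\bar n=n$ if $n$ is finite and $\bar n=1$ otherwise. The intervals $((i-1)/\bar n,i/\bar n]$ are called *cells*. Conditioning on $Y$ shows that

$$V_t=\int_{t-1}^tA_s\sigma_s^2\,ds,$$

where $A\equiv1$ for $n=\infty$. For finite $n$, the process $A$ is independent of $Y$ and constant on cells, with i.i.d. $\chi_1^2$ values. Two models are *observationally equivalent* if they give $(V_t)$ the same law.

### 2.1 Second-order moments

BCPV match the mean and autocovariances of $V_t$. Outside a parametric family, these cannot establish roughness, even when every lag is used.

**Proposition 2.1.** *Suppose $\kappa(u)\to0$ as $u\to\infty$, and $\kappa$ is $C^2$ with $\kappa''>0$ on $(0,\infty)$. Then some model with Hurst index $1/2$ gives $(V_t)$ the same mean, variance and autocovariances as $(\xi,\kappa)$.*

This applies to the Cauchy acf $(1+|u|^{2H})^{-b}$, $b>0$, however small $H\in(0,1/2)$ is.

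### 2.2 The fractional SV model

The stationary fOU process with parameters $\lambda,\nu>0$ and $H\in(0,1)$ has acf

$$\kappa(u)=\frac{\nu^2}{2\lambda^{2H}}\,k_H(\lambda|u|),\qquad k_H(x)=\mathbb E|x+Z|^{2H}-x^{2H},$$

where $Z$ has density $\frac12e^{-|z|}$ (Garnier and Sølna, 2018). In particular, $k_{1/2}(x)=e^{-x}$.

**Lemma 2.2.** *The function $k_H$ is real analytic on $(0,\infty)$. Moreover:*

*(i) For $H\neq1/2$, as $x\to\infty$, $k_H(x)\sim2H(2H-1)x^{2H-2}$ and $k_H'(x)\sim2H(2H-1)(2H-2)x^{2H-3}$.*

*(ii) For $H\ge1/2$, $k_H'<0$ on $(0,\infty)$.*

*(iii) For $H<1/2$, $k_H>0>k_H'$ on $(0,1/2]$.*

## 3 Identification and estimation

### 3.1 Identification

Our main assumption involves long lags only.

**Assumption 1.** The acf satisfies:

(i) $\kappa(u)\to0$ as $u\to\infty$;

(ii) $\kappa$ is strictly monotone on $[L,\infty)$ for some $L\in\mathbb N$;

(iii) $\limsup_{u\to\infty}u^{-1}\log|\kappa(u)|>-\infty$.

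By Lemma 2.2, every fOU process satisfies Assumption 1. So do the Cauchy class, mixtures of decaying exponentials, and the Matérn acf of the Gamma-$\mathcal{BSS}$ process. Adding an independent stationary Gaussian component with compactly supported acf preserves it.

**Theorem 3.1.** *Suppose $\theta=(\xi,\kappa)$ satisfies Assumption 1, and let $\tilde\theta$ be any model. If $\theta$ and $\tilde\theta$ are observationally equivalent, then $\tilde\theta=\theta$.*

Roughness is identified under condition (i) alone. Write $\kappa^*(u)=\sup_{v\ge u}\kappa(v)$ for $u\ge0$.

**Theorem 3.2.** *Suppose $\theta$ and $\tilde\theta$ are observationally equivalent and both acfs vanish at infinity. Then $\kappa^*=\tilde\kappa^*$. Consequently:*

*(i) if both models have a Hurst index, the two indexes are equal;*

*(ii) if both acfs are nonincreasing, or both are real analytic on $(0,\infty)$, then $\theta=\tilde\theta$.*

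Part (ii) covers damped oscillations such as $e^{-|u|}\cos(cu)$, which are the standard example of aliasing.

### 3.2 Consistency

Fix $m\ge2$. Let $\Theta$ consist of all models with $m^{-1}\le\xi\le m$ and $\kappa(0)\le m$ such that, for some $H\in[m^{-1},1]$,

$$m^{-1}u^{2H}\le\psi(u)\le m\,u^{2H},\qquad 0\le u\le m^{-1}. \tag{3}$$

This space is infinite-dimensional, and it places no restriction on the shape of $\kappa$ at long lags.

We use Laplace transforms as moment conditions, in the spirit of Carrasco and Florens (2000). Enumerate the finitely supported sequences of nonnegative rationals as $(z_{ij})_{j\ge0}$, $i\in\mathbb N$. Set

$$G_i(\theta)=\mathbb E_\theta\Big[e^{-\sum_jz_{ij}V_{1+j}}\Big],\qquad \widehat G_{i,T}=\frac1T\sum_te^{-\sum_jz_{ij}V_{t+j}}.$$

The last sum runs over those $t\ge1$ for which the summand involves only $V_1,\dots,V_T$. Let $\hat\theta_T=(\hat\xi_T,\hat\kappa_T)$ minimize

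$$Q_T(\theta)=\sum_{i\ge1}2^{-i}\big(\widehat G_{i,T}-G_i(\theta)\big)^2$$

over $\Theta$, and let $\widehat H_T$ be its Hurst index.

**Theorem 3.3.** *Suppose the true model $(\xi_0,\kappa_0)$ lies in $\Theta$, satisfies Assumption 1 and has Hurst index $H_0$. Then almost surely, as $T\to\infty$ with $n$ fixed, $\hat\xi_T\to\xi_0$, $\hat\kappa_T\to\kappa_0$ locally uniformly, and $\widehat H_T\to H_0$.*

### 3.3 Leverage, jumps and diurnal variation

We now abandon (1) and the two observation schemes.

**Assumption 2.** The spot variance is $\sigma_t^2=a_t\,g(Y_t)$, where $Y$ is a centered stationary Gaussian process with continuous paths, unit variance and acf $\rho$. For some $C\geq1$:

(i) $a$ is a measurable process with values in $[C^{-1},C]$, which may depend on $Y$;

(ii) $g:\mathbb R\to(0,\infty)$ is nondecreasing, and $r^{-p}g(cr)/g(r)\to\infty$ as $r\to\infty$ for all $c>1$ and $p>0$;

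(iii) $\mathbb P(V_t>zv,\ IV_t\le v)\le C\exp(-z^{1/C})$ for all $t$ and all $z,v\ge1$;

(iv) for each finite set of days $J$ there is $c_J>0$ such that $\mathbb P(V_t\ge c_JIV_t\text{ for all }t\in J\mid Y)\ge c_J$.

The process $a$ can hold a diurnal pattern and bounded volatility jumps. Condition (ii) allows the log-normal link $g(y)=e^{by}$. It also allows links growing like $e^{by^2}$, which produce power-law tails.

**Example (realized variance).** Let $V_t$ be the sum of $n\in\mathbb N$ squared returns. Each has the form $\int\mu_s\,ds+\int\sigma_s\,dW_s+\eta_i$, with integrals over a cell and $\eta_i$ collecting price jumps and microstructure noise. Suppose that:

- $|\mu_t|\le C(1+\sigma_t)$ and $\mathbb P(|\eta_i|>z)\le C\exp(-z^{1/C})$;
- $W=\gamma B+\sqrt{1-\gamma^2}B^\perp$ with $|\gamma|<1$, where $B$ and $B^\perp$ are Brownian motions and $B^\perp$ is independent of $(Y,a,\mu,B,\eta)$.

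Since $B$ may drive $Y$, leverage is allowed.

On $\{IV_t\le v\}$ with $v\ge1$, the drift integral is at most $2C\sqrt v$ in absolute value. By the exponential martingale inequality, the probability that $IV_t\le v$ and a given stochastic integral exceeds $y\sqrt v$ in absolute value is at most $2e^{-y^2/2}$. This gives (iii), with a larger constant.

Given $(Y,a,\mu,B,\eta)$, the returns are independent and Gaussian. On each day, one of them has variance at least $(1-\gamma^2)IV_t/n$. A Gaussian variable exceeds its standard deviation in absolute value with probability above $0.3$, whatever its mean. This gives (iv).

**Assumption 3.** The acf $\rho$ vanishes at infinity, and one of the following holds:

(a) $\rho$ is strictly decreasing on $[0,\infty)$;

(b) $\rho$ is real analytic on $(0,\infty)$, satisfies $\rho>0>\rho'$ on $(0,4]$, and is eventually strictly increasing.

By Lemma 2.2, the fOU process satisfies (a) when $H\ge1/2$, and (b) when $H<1/2$ and $\lambda\le1/8$. All empirical estimates of $\lambda$ in BCPV are below $0.05$.

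**Theorem 3.4.** *Suppose two specifications satisfy Assumptions 2 and 3, with possibly different $a$, $g$ and measurement errors. If they give $(V_t)$ the same law, then they have the same $\rho$. In particular, the Hurst index of $Y$ is identified.*

The theorem concerns the Gaussian factor. It cannot restrict any roughness carried by the arbitrary process $a$.

**Remark.** *The closest earlier result is Appendix B of BCPV. It shows that second-order moments determine $\xi$, $H$ and $\nu/\lambda$ within the fOU family, and all parameters within the Gamma-$\mathcal{BSS}$ family (their Appendix C). There the roughness parameter is read from long lags, which is possible because the family ties the two ends of the acf together. Our results need no such tie. Theorem 3.4 also dispenses with a formula for the variance of the measurement error. On the other hand, we use more than second-order moments, so we do not verify the identification assumption of BCPV for their eight moment conditions.*

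## 4 Conclusion

In the log-normal model, roughness is a feature of the law of daily data and requires neither in-fill asymptotics nor a parametric acf. Under a mild condition on long lags, the same holds for the whole acf. Second-order moments alone are insufficient.

Two questions remain. We prove no convergence rate, and because the arguments use rare events, we expect nonparametric rates to be slow. We also do not know whether every acf that vanishes at infinity is identified.

## Appendix A. Proofs

### A.1 Auxiliary results

For $r\in\mathbb N$, define $d\mathbb P_r=V_0^r\,d\mathbb P/\mathbb E[V_0^r]$. The law of $(V_t)$ under $\mathbb P_r$ is determined by its law under $\mathbb P$.

For $u\in[0,1]^r$, put $\omega(u)=\mathbb E[\prod_iA_{-u_i}]$. Let $(U_1,\dots,U_r)$ be independent of $(Y,A)$, with density on $[0,1]^r$ proportional to

$$\omega(u)\exp\Big(-\sum_{i<j}\psi(u_i-u_j)\Big).$$

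**Lemma A.1.** *Under $\mathbb P_r$, the sequence $(V_t)_{t\ge1}$ has the law of*

$$V_t^{(r)}=\int_{t-1}^te^{h_r(s)}A_s\sigma_s^2\,ds,\qquad h_r(s)=\sum_{i=1}^r\kappa(s+U_i).$$

*Proof.* Write $V_0^r=\int_{[0,1]^r}\prod_iA_{-u_i}\sigma_{-u_i}^2\,du$. With $\zeta=\sum_iY_{-u_i}$,

$$\prod_i\sigma_{-u_i}^2=\xi^r\exp\Big(\sum_{i<j}\kappa(u_i-u_j)\Big)\exp\big(\zeta-\tfrac12\operatorname{var}\zeta\big).$$

By the Cameron–Martin formula, the last factor shifts $Y_s$ by $\operatorname{cov}(Y_s,\zeta)=\sum_i\kappa(s+u_i)$. The restriction of $A$ to $(-1,0]$ is independent of $Y$ and of the restriction of $A$ to $(0,\infty)$. Tonelli's theorem completes the proof. ∎

Define $M(x)=\max_{[x,x+1]}\kappa$, and let $U$ be uniform on $[0,1]$.

**Lemma A.2.** *Suppose $\kappa$ is not periodic. As $r\to\infty$:*

*(i) $d_r=\max_{i,j}|U_i-U_j|\to0$ in probability;*

*(ii) $U_1\to U$ in distribution;*

*(iii) $r^{-1}\log V_{j+1}^{(r)}-M(j+U_1)\to0$ in probability, for each integer $j\ge0$.*

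*Hence the law of $(V_t)$ determines the law of $(M(j+U))_{j\ge0}$.*

*Proof.* For $n=\infty$, $\omega\equiv1$. For finite $n$, $\omega(u)=\prod_c(2r_c-1)!!$, where $r_c$ counts the points $-u_i$ in cell $c$. In both cases:

- $1\le\omega\le(2r)^r$;
- $\omega$ is maximal when all points share a cell;
- changing one coordinate changes $\omega$ by a factor of at most $2r$.

(i) Fix $\epsilon>0$, and choose $\delta\in(0,1]$ with $\psi\le\epsilon/2$ on $[-\delta,\delta]$. Let $\mathcal E=r^{-2}\sum_{i,j}\psi(U_i-U_j)$. Integration over $[0,\delta]^r$ shows that the normalizing constant of the density is at least $\delta^re^{-r^2\epsilon/4}$. Therefore

$$\mathbb P(\mathcal E>\epsilon)\le(2r/\delta)^re^{-r^2\epsilon/4}.$$

Let $\Psi(x)=r^{-1}\sum_{j<r}\psi(x-U_j)$. If $\mathcal E\le\epsilon$, then $\min_{[0,1]}\Psi\le\epsilon$. The latter event depends only on $U_1,\dots,U_{r-1}$. On it, (2) gives $\Psi\le3\epsilon$ on a subinterval of $[0,1]$ of length $\delta$. The conditional density of $U_r$ is proportional to $\omega e^{-r\Psi}$, so on this event

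$$\mathbb P\big(\Psi(U_r)>4\epsilon\mid U_1,\dots,U_{r-1}\big)\le(2r/\delta)e^{-r\epsilon}.$$

By exchangeability and a union bound, with probability tending to one, $r^{-1}\sum_l\psi(U_i-U_l)\le4\epsilon$ for all $i$. Then (2), averaged over $l$, gives $\psi(U_i-U_j)\le16\epsilon$ for all $i,j$. Since $\psi$ is continuous and positive on $(0,1]$, and $\epsilon$ is arbitrary, (i) follows.

(ii) Condition on the differences $U_i-U_1$. The density of $U_1$ is then proportional to $\omega$ on a subinterval of $[0,1]$. It takes its maximal value wherever all points share a cell, which is a set of measure at least $1-\bar nd_r$. Its total variation distance from the uniform law is thus at most $\bar nd_r$. Now apply (i).

(iii) By (i) and uniform continuity, $\sup_s|h_r(s)/r-\kappa(s+U_1)|\to0$ in probability. The measure $A_s\sigma_s^2\,ds$ on $[j,j+1]$ is finite. For each $\delta>0$, its minimum over subintervals of length $\delta$ is positive almost surely. Hence

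$$r^{-1}\log\int_j^{j+1}e^{r\kappa(s+u)}A_s\sigma_s^2\,ds\to M(j+u)$$

almost surely, uniformly in $u\in[0,1]$. This proves (iii). The last claim follows from (ii), (iii) and Lemma A.1. ∎

### A.2 Proof of Proposition 2.1

Each $\mathbb E[V_0V_\ell]$ equals $\xi^2\int_0^\infty e^{\kappa(u)}T_\ell(u)\,du$, where $T_\ell$ is a finite linear combination of tent functions with knots in $\bar n^{-1}\mathbb Z$. It therefore suffices to modify $\kappa$ on $[0,1/\bar n]$ while preserving the two integrals $\int_0^{1/\bar n}u^ie^{\kappa(u)}\,du$, $i=0,1$.

Replace $\kappa$ on $[0,\epsilon]$ by its tangent at $\epsilon$. This changes both integrals by $o(1)$ as $\epsilon\downarrow0$.

Next add $c_0\chi_0+c_1\chi_1$, where $\chi_0,\chi_1$ are smooth nonnegative bumps supported on disjoint closed subintervals of $(1/(2\bar n),1/\bar n)$. The Jacobian of the two integrals with respect to $(c_0,c_1)$ is nonsingular at zero, because $u$ has different means under the weights $\chi_0e^\kappa$ and $\chi_1e^\kappa$. By the inverse function theorem, coefficients of size $o(1)$ restore both integrals.

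For small $\epsilon$, the resulting function is convex on $[0,\infty)$ and vanishes at infinity. Its even extension is an acf by Pólya's criterion. It is linear with negative slope to the right of zero, so it yields continuous paths and Hurst index $1/2$. ∎

### A.3 Proof of Lemma 2.2

The function $y(x)=\mathbb E|x+Z|^{2H}$ solves $y-y''=x^{2H}$ on $(0,\infty)$, so it is analytic there. Its derivative is

$$y'(x)=2H\,\mathbb E\big[\operatorname{sgn}(x+Z)|x+Z|^{2H-1}\big]=2H\int_0^\infty v^{2H-1}G(x,v)\,dv,$$

where $G(x,v)=e^{-\max(x,v)}\sinh(\min(x,v))>0$.

(i) In the expectations for $y$ and $y'$, the event $\{|Z|>x/2\}$ contributes an exponentially small amount. On its complement, use Taylor's formula with $\mathbb EZ=0$ and $\mathbb EZ^2=2$.

(ii) We have $\int_0^\infty G(x,v)\,dv=1-e^{-x}$ and $\int_0^\infty vG(x,v)\,dv=x$. By concavity, $(v/x)^{2H-1}\le2-2H+(2H-1)v/x$. Hence $k_H'(x)\le-2H(2-2H)x^{2H-1}e^{-x}<0$.

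(iii) Now $(v/x)^{2H-1}\le\max(1,x/v)$, and $\sinh(v)/v$ is increasing. Therefore

$$\frac{y'(x)}{2Hx^{2H-1}}\le(1+x)e^{-x}\sinh x<1,\qquad 0<x\le1,$$

so $k_H'<0$ there. Finally, $y$ is increasing, and Jensen's inequality gives $y(0)\ge\exp(2H\,\mathbb E\log|Z|)$. Since $\mathbb E\log|Z|=-0.577\ldots>-\log2$, we obtain $y(x)>2^{-2H}\ge x^{2H}$ for $x\le1/2$. ∎

### A.4 Proof of Theorem 3.1

A tilde marks objects belonging to $\tilde\theta$. First, $\xi=\mathbb E[V_1]=\tilde\xi$.

By Assumption 1, $\kappa$ is not periodic, and $\operatorname{cov}(V_0,V_\ell)$ tends to zero while being nonzero for all large $\ell$. If $\tilde\kappa$ were periodic, these covariances would be the values at the positive integers of a continuous periodic function. Such a sequence returns arbitrarily close to each of its values infinitely often, a contradiction. Thus Lemma A.2 applies to both models.

**Step 1: The acfs agree at long lags.** On $[L,\infty)$, we have $M=\kappa$ if $\kappa$ is decreasing there, and $M=\kappa(\cdot+1)$ if it is increasing. So $M$ is strictly monotone on $[L,\infty)$.

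By Lemma A.2, $M(j+U)$ and $\tilde M(j+U)$ have the same law. Comparing supports gives $\tilde M([j,j+1])=M([j,j+1])$. For $j\ge L+1$, the ranges over $[j-1,j]$ and $[j,j+1]$ meet only at $M(j)$. Hence $\tilde M(j)=M(j)$.

If $j\le x<y<z\le j+1$, then $[y,y+1]\subset[x,x+1]\cup[z,z+1]$, so

$$\tilde M(y)\le\max\{\tilde M(x),\tilde M(z)\}.$$

For $j\ge L+1$, the minimum of $\tilde M$ on $[j,j+1]$ is attained at the same endpoint as that of $M$. Taking that endpoint as $x$ or $z$ shows that $\tilde M$ is monotone on $[j,j+1]$, in the same direction as $M$. Two continuous functions that are monotone in the same direction and have the same distribution coincide. Thus $\tilde M=M$ on $[L+1,\infty)$.

Let $x>L+1$. If $\tilde M$ is strictly decreasing, the maximum of $\tilde\kappa$ over $[x,x+1]$ can be attained only at $x$, since otherwise a small shift of the window to the right would not lower it. Likewise, if $\tilde M$ is strictly increasing, the maximum can be attained only at $x+1$. In either case,

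$$\tilde\kappa=\kappa\quad\text{on }[N,\infty),\qquad N=L+2. \tag{4}$$

**Step 2: A limiting profile.** We use a Pólya peak argument. For integers $\ell\ge N$, let $b_\ell=|\kappa(\ell+1)-\kappa(\ell)|>0$. For $u\ge N$, we have $|\kappa(u)|\le\sum_{\ell\ge\lfloor u\rfloor}b_\ell$. Assumption 1(iii) therefore yields $c>0$ and integers $m_k$ with $b_{m_k}e^{cm_k}\to\infty$.

Let $\ell_k$ maximize $b_\ell e^{-c|\ell-m_k|}$ over $\ell\ge N$. Then $b_{\ell_k}e^{c\ell_k}\ge b_{m_k}e^{cm_k}$, so $\ell_k\to\infty$. Also, $b_{\ell_k+i}\le e^{c|i|}b_{\ell_k}$ whenever $\ell_k+i\ge N$.

Consequently, on any compact set and for large $k$, the functions

$$\varphi_k(s)=\frac{\kappa(\ell_k+s)-\kappa(\ell_k)}{b_{\ell_k}}$$

are monotone and uniformly bounded. By (4), they are the same for both models. By Helly's theorem, we may pass to a subsequence along which $\varphi_k\to\varphi$ pointwise on $\mathbb R$. The limit is monotone, with $\varphi(0)=0$ and $|\varphi(1)|=1$.

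**Step 3: Weighted second moments are identified.** Fix $\beta>0$, $q\in\mathbb Z$ and a bounded continuous function $\chi$. Put $r=\lceil\beta/b_{\ell_k}\rceil$, so that $r\to\infty$ and $rb_{\ell_k}\to\beta$. Define two adjacent blocks of days,

$$S^-=\sum_{j=1}^NV_{\ell_k+q-N+j},\qquad S^+=\sum_{j=1}^NV_{\ell_k+q+j}.$$

By observational equivalence and (4), the number

$$\mathcal M_k=e^{-2r\kappa(\ell_k)}\,\mathbb E_r\big[\chi(r^{-1}\log V_{N+1})\,S^-S^+\big]$$

is the same for both models when $k$ is large. We compute its limit under $\theta$ with Lemma A.1. The computation under $\tilde\theta$ is identical.

For $s\in[q-N,q+N]$,

$$\bar h_k(s):=h_r(\ell_k+s)-r\kappa(\ell_k)=b_{\ell_k}\sum_{i=1}^r\varphi_k(s+U_i)$$

is bounded by a deterministic constant. By stationarity, $e^{-2r\kappa(\ell_k)}S^-S^+$ is therefore bounded in $L^2(\mathbb P_r)$. Lemma A.2(iii) and the Cauchy–Schwarz inequality allow us to replace the factor involving $\chi$ by $\chi(M(N+U_1))$, at a cost of $o(1)$.

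The two blocks contain different days, so $\mathbb E[A_sA_t]=1$ between them. Also, $\mathbb E[\sigma_s^2\sigma_t^2]=\xi^2e^{\kappa(t-s)}$. Integrating out $(Y,A)$ gives

$$\mathcal M_k=\xi^2\,\mathbb E\Big[\chi(M(N+U_1))\int_{q-N}^q\int_q^{q+N}e^{\bar h_k(s)+\bar h_k(t)}e^{\kappa(t-s)}\,dt\,ds\Big]+o(1).$$

By Lemma A.2 and Skorokhod's representation, we may assume that $(U_1,d_r)\to(U,0)$ almost surely. Monotonicity then gives $\bar h_k(s)\to\beta\varphi(s+U)$ whenever $s+U$ is a continuity point of $\varphi$. With $f=e^{\beta\varphi}$, bounded convergence yields

$$\mathcal M_k\to\xi^2\int_0^1\chi(M(N+u))\int_{q+u-N}^{q+u}\int_{q+u}^{q+u+N}f(s)f(t)e^{\kappa(t-s)}\,dt\,ds\,du.$$

Let $D=e^\kappa-e^{\tilde\kappa}$, which is continuous and vanishes on $[N,\infty)$. Since $M=\tilde M$ is strictly monotone on $[N,N+1]$, the function $\chi(M(N+\cdot))$ can be any continuous function on $[0,1]$. Subtract the limits for the two models and let $q$ vary. Substituting $y=t-s$, we obtain

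$$\int_0^ND(y)\int_{x-y}^xf(s)f(s+y)\,ds\,dy=0\qquad\text{for all }x\in\mathbb R. \tag{5}$$

**Step 4: Inversion.** The left side of (5) is locally absolutely continuous in $x$. Differentiating and dividing by $f(x)>0$ gives

$$\int_0^ND(y)\big[f(x+y)-f(x-y)\big]\,dy=0 \tag{6}$$

for almost every $x$. The integral is continuous in $x$, so (6) holds for every $x$.

Fix $x$. Since $f=e^{\beta\varphi}$, equation (6) says that the Laplace transform of a compactly supported signed measure vanishes for all $\beta>0$. That measure is therefore zero. Hence (6) holds with $f=F\circ\varphi$ for every bounded Borel function $F$.

Choose $f(s)=\mathbf 1\{\varphi(1)\varphi(s)>1/2\}$. By monotonicity, $f=\mathbf 1_{(p,\infty)}$ almost everywhere, for some $p\in[0,1]$. Taking $x=p-z$ in (6) gives

$$\int_z^ND(y)\,dy=0,\qquad 0<z<N.$$

Thus $D\equiv0$, and $\tilde\kappa=\kappa$. ∎

### A.5 Proof of Theorem 3.2

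Neither acf is periodic, and $\kappa^*(j+U)=\sup_{i\ge j}M(i+U)$. By Lemma A.2, $\kappa^*(j+U)$ and $\tilde\kappa^*(j+U)$ have the same law for every integer $j\ge0$. Both functions are continuous and nonincreasing, so $\kappa^*=\tilde\kappa^*$.

(i) We have $\kappa^*(0)-\kappa^*(u)=\inf_{v\ge u}\psi(v)$. The function $\psi$ is bounded away from zero outside each neighborhood of the origin. Hence $\psi(u)=u^{2H+o(1)}$ implies $\kappa^*(0)-\kappa^*(u)=u^{2H+o(1)}$.

(ii) The means give $\xi=\tilde\xi$. A nonincreasing acf equals its envelope, which settles the first case. For the second, let $0<c<\kappa(0)$. The point

$$u_c=\max\{u:\kappa(u)\ge c\}=\max\{u:\kappa^*(u)\ge c\}$$

is the same for both models, and $\kappa(u_c)=c=\tilde\kappa(u_c)$. Analytic functions on $(0,\infty)$ that agree at uncountably many points coincide. ∎

### A.6 Proof of Theorem 3.3

Equip $\Theta$ with locally uniform convergence of $\kappa$. By (2) and (3), its acfs are bounded and equicontinuous. Positive definiteness and (3) are preserved under limits, after passing to a subsequence along which $H$ converges. By Kolmogorov's criterion, (3) ensures continuous paths. Hence $\Theta$ is compact. Since (3) determines $H$ uniquely, the same subsequence argument shows that $H$ is continuous on $\Theta$.

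If $\theta_k\to\theta$ in $\Theta$, the finite-dimensional laws of $Y$ converge, and (3) gives tightness in the space of continuous functions on any compact interval. Each $G_i$ is therefore continuous, and $Q_T$ has a minimizer.

Because $\kappa_0$ vanishes at infinity, $Y$ is mixing (Maruyama, 1949), so $(V_t)$ is ergodic. Thus $\widehat G_{i,T}\to G_i(\theta_0)$ almost surely for all $i$. Define

$$Q(\theta)=\sum_i2^{-i}\big(G_i(\theta_0)-G_i(\theta)\big)^2.$$

Then

$$\sup_\Theta|Q_T-Q|\le2\sum_i2^{-i}\big|\widehat G_{i,T}-G_i(\theta_0)\big|\to0\quad\text{almost surely}.$$

Laplace transforms determine laws, so Theorem 3.1 shows that $\theta_0$ is the only zero of $Q$. Every limit point of $\hat\theta_T$ therefore equals $\theta_0$. ∎

### A.7 Proof of Theorem 3.4

For $\zeta$ in the closed linear span of $Y$ in $L^2$, write $h_\zeta(t)=\mathbb E[\zeta Y_t]$. For a finite set of days $J$ and $x\in(0,\infty)^J$, define

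$$I_J(x)=\inf\Big\{\mathbb E[\zeta^2]:\ \max_{[j-1,j]}h_\zeta\ge x_j\text{ for all }j\in J\Big\}.$$

This function is homogeneous of degree two, and $I_{\{1\}}(1)=1$. A finite infimum is attained, because $\{h_\zeta:\mathbb E[\zeta^2]\le c\}$ is compact in the uniform norm on a compact interval.

We use Schilder's theorem for Gaussian measures (Deuschel and Stroock, 1989, Section 3.4). For a set $F$ of continuous functions on a compact interval, it compares $2r^{-2}\log\mathbb P(Y/r\in F)$ with $-\inf\{\mathbb E[\zeta^2]:h_\zeta\in F\}$ as $r\to\infty$. The upper limit is at most this value if $F$ is closed, and the lower limit is at least this value if $F$ is open.

**Step 1: $I_J$ is identified.** We claim that

$$\lim_{r\to\infty}2r^{-2}\log\mathbb P\big(V_j>g(rx_j)\text{ for all }j\in J\big)=-I_J(x). \tag{7}$$

Fix $\epsilon\in(0,1)$. If $\max_{[j-1,j]}Y\le(1-\epsilon)rx_j$, then $IV_j\le Cg((1-\epsilon)rx_j)$. By Assumption 2(ii)–(iii), the probability that this occurs together with $V_j>g(rx_j)$ is $o(e^{-cr^2})$ for every $c$. Schilder's theorem thus bounds the upper limit in (7) by $-(1-\epsilon)^2I_J(x)$.

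Conversely, let $\zeta$ be feasible. If $Y/r$ lies in a small uniform neighborhood of $(1+2\epsilon)h_\zeta$, then $Y\ge(1+\epsilon)rx_j$ on a fixed subinterval of each day $j\in J$. By Assumption 2(i) and (iv), with conditional probability at least $c_J$, every $V_j$ is then at least a constant multiple of $g((1+\epsilon)rx_j)$. For large $r$, this exceeds $g(rx_j)$. The lower limit is therefore at least $-(1+2\epsilon)^2\mathbb E[\zeta^2]$, and (7) follows.

Apply (7) with $J=\{1\}$ to both specifications. It gives $g(r)\le\tilde g((1+\epsilon)r)$ for large $r$. Then (7) yields $I_J\le(1+\epsilon)^2\tilde I_J$. By symmetry, $I_J=\tilde I_J$.

**Step 2: The acfs differ at most by an intraday time change.** Suppose $1\in J$ and $x_1=1$. By the equality case of the Cauchy–Schwarz inequality, $I_J(x)=1$ if and only if $\zeta=Y_\tau$ is feasible for some $\tau\in[0,1]$.

In particular, for $j\ge0$ and $c>0$, we have $I_{\{-j,1\}}(c,1)=1$ if and only if $c\le\max_{[j,j+2]}\rho$. The acf is positive at long lags in case (a) of Assumption 3 and negative in case (b). Hence both specifications belong to the same case. In case (b), taking $j=2$ also gives $\rho(2)=\tilde\rho(2)$.

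Thus $\Phi=\tilde\rho^{-1}\circ\rho$ is an increasing homeomorphism of $[0,\infty)$ in case (a), and of $[0,2]$ in case (b).

Let $u,v\ge0$, where $u+v=m$ is a positive integer in the domain of $\Phi$. Write $u=j+\tau$ and $v=l+1-\tau$, with integers $j,l\ge0$ and $\tau\in[0,1]$. For $J=\{-j,1,l+2\}$ and $x=(\rho(u),1,\rho(v))$, the variable $Y_\tau$ is feasible. Hence $\tilde I_J(x)=I_J(x)=1$, and some $\tilde\tau\in[0,1]$ satisfies

$$u':=j+\tilde\tau\le\Phi(u),\qquad v':=l+1-\tilde\tau\le\Phi(v).$$

Since $u'+v'=m$, we get $\Phi(u)+\Phi(v)\ge m$. By symmetry, $\Phi^{-1}(u')+\Phi^{-1}(v')\ge m=u+v$. Both displayed inequalities must therefore be equalities, so $\Phi(m-u)=m-\Phi(u)$.

It follows that $\Phi(1)=1$ and that $\Phi(u)-u$ has period one on the domain of $\Phi$. In case (b), this function is analytic on $(0,2)$, so its periodic extension is analytic. Extend $\Phi$ accordingly. The identity $\tilde\rho\circ\Phi=\rho$ then extends to $(0,\infty)$ by analyticity. In both cases,

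$$\tilde\rho\circ\Phi=\rho\ \text{ on }[0,\infty),\qquad \Phi(\ell\pm u)=\ell\pm\Phi(u)\ \text{ for integers }\ell\ge u\ge0. \tag{8}$$

**Step 3: A problem with two peaks.** Set $e=1$ in case (a) and $e=-1$ in case (b). Fix $u,v\in(0,1)$, and let $J=\{0,1,\ell,\ell+1\}$ with $\ell$ large. For $s,s'\in[0,1]$, consider the times

$$t_0=0,\qquad t_1=es,\qquad t_2=\ell-es',\qquad t_3=\ell.$$

We assign them to the days $(0,1,\ell,\ell+1)$ in case (a), and to the days $(1,0,\ell+1,\ell)$ in case (b). The corresponding levels are $x=(\rho(u),1,1,\rho(v))$.

For any four times, one in each day, with covariance matrix $R$, Lagrange duality gives

$$\min\{\mathbb E[\zeta^2]:h_\zeta(t_i)\ge x_i,\ i=0,\dots,3\}=q(R):=\max_{w\ge0}\big(2w^\top x-w^\top Rw\big).$$

For large $\ell$, we have $w^\top Rw\ge|w|^2/2$ for all $w\ge0$, so maximizers exist and are uniformly bounded.

The function $q$ is nonincreasing in each entry of $R$. By Assumption 3, moving $t_0$ to $0$ and $t_3$ to $\ell$ within their days decreases no entry. Hence

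$$I_J(x)=\min_{s,s'\in[0,1]}q\big(R_\ell(s,s')\big),$$

where $R_\ell(s,s')$ has unit diagonal and

$$R_{01}=\rho(s),\qquad R_{23}=\rho(s'),\qquad R_{03}=\rho(\ell),$$

$$R_{02}=\rho(\ell-es'),\qquad R_{13}=\rho(\ell-es),\qquad R_{12}=\rho\big(\ell-e(s+s')\big).$$

In both cases, $R_{12}$ and $R_{13}$ are strictly increasing in $s$.

Let $(s_\ell,s_\ell')$ be a minimizer. We claim that $(s_\ell,s_\ell')\to(u,v)$ as $\ell\to\infty$.

The objective defining $q$ converges, uniformly in $(s,s')$ and bounded $w$, to the sum of

$$1-\big(w_1+w_0\rho(s)-1\big)^2-w_0^2\big(1-\rho(s)^2\big)-2w_0\big(\rho(s)-\rho(u)\big) \tag{9}$$

and the analogous expression in $(w_3,w_2,s',v)$. If $s\le u$, the maximum of (9) equals one and is attained only at $(w_0,w_1)=(0,1)$. If $s>u$, the maximum exceeds one. Every limit point $(s,s')$ of the minimizers therefore has $s\le u$ and $s'\le v$.

Suppose $s<u$ along a subsequence, and fix $s^*\in(s,u)$. Let $w^*$ be a maximizer for $R_\ell(s^*,s_\ell')$. Then $w^*\to(0,1,1,0)$. The partial derivative of the objective with respect to $w_0$ at $w^*$ tends to $2(\rho(u)-\rho(s^*))<0$. Thus $w_0^*=0$ for large $\ell$, and the entry $R_{01}$ plays no role at $w^*$. Since $w_1^*w_2^*>0$ and $s^*>s_\ell$,

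$$q\big(R_\ell(s^*,s_\ell')\big)<2w^{*\top}x-w^{*\top}R_\ell(s_\ell,s_\ell')w^*\le q\big(R_\ell(s_\ell,s_\ell')\big).$$

This contradicts minimality. Hence $s=u$, and by symmetry $s'=v$. The claim follows.

**Step 4: The time change is the identity.** Let $R=R_\ell(s_\ell,s_\ell')$ and $\tilde R=\tilde R_\ell(\Phi(s_\ell),\Phi(s_\ell'))$. By (8), these matrices agree except possibly in the $(1,2)$ entry and its transpose, where

$$R_{12}=\tilde\rho\big(\ell-e\,\Phi(s_\ell+s_\ell')\big),\qquad \tilde R_{12}=\tilde\rho\big(\ell-e\,[\Phi(s_\ell)+\Phi(s_\ell')]\big).$$

Suppose $\Phi(u)+\Phi(v)>\Phi(u+v)$. By Step 3 and the continuity of $\Phi$, we then have $\tilde R_{12}>R_{12}$ for large $\ell$. A maximizer $\tilde w$ for $\tilde R$ tends to $(0,1,1,0)$, by (9), so $\tilde w_1\tilde w_2>0$ eventually. Therefore

$$\tilde I_J(x)\le q(\tilde R)<2\tilde w^\top x-\tilde w^\top R\tilde w\le q(R)=I_J(x),$$

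which contradicts Step 1.

Thus $\Phi(u+v)\ge\Phi(u)+\Phi(v)$ for all $u,v\in(0,1)$. Exchanging the two specifications gives the same inequality for $\Phi^{-1}$, and hence equality. A continuous additive function with $\Phi(1)=1$ is the identity. By (8), $\tilde\rho=\rho$. ∎

## References

Adler, R. J., E. Moldavskaya and G. Samorodnitsky (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Annals of Probability* 42.

Bennedsen, M., K. Christensen and P. K. Christensen (2026). To be or not to be: Roughness or long memory in volatility? arXiv:2403.12653.

Bolko, A. E., K. Christensen, M. S. Pakkanen and B. Veliyev (2023). A GMM approach to estimate the roughness of stochastic volatility. *Journal of Econometrics* 235.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16.

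Chong, C. H., M. Hoffmann, Y. Liu, M. Rosenbaum and G. Szymanski (2024). Statistical inference for rough volatility: Minimax theory. *Annals of Statistics* 52.

Chong, C. H. and V. Todorov (2024). A nonparametric test for rough volatility. arXiv:2407.10659.

Cont, R. and P. Das (2024). Rough volatility: Fact or artefact? *Sankhya B* 86.

Dębicki, K., K. M. Kosiński, M. Mandjes and T. Rolski (2010). Extremes of multidimensional Gaussian processes. *Stochastic Processes and their Applications* 120.

Deuschel, J.-D. and D. W. Stroock (1989). *Large Deviations*. Academic Press.

Fukasawa, M., T. Takabatake and R. Westphal (2022). Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics. *Mathematical Finance* 32.

Garnier, J. and K. Sølna (2018). Option pricing under fast-varying and rough stochastic volatility. *Annals of Finance* 14.

Gatheral, J., T. Jaisson and M. Rosenbaum (2018). Volatility is rough. *Quantitative Finance* 18.

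Hansen, L. P. and T. J. Sargent (1983). The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica* 51.

Hansen, L. P. and J. A. Scheinkman (1995). Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica* 63.

Hinich, M. J. and M. A. Wolinsky (1988). A test for aliasing using bispectral analysis. *Journal of the American Statistical Association* 83.

Komorowski, T. and M. Wiśniewolski (2026). Tails of Gaussian exponential functionals: Kernel matching in the quadratic regime. arXiv:2612.19802.

Li, J., P. C. B. Phillips, S. Shi and J. Yu (2025). Weak identification of long memory with implications for inference. *Review of Financial Studies* 38.

Liu, J. (2012). Tail approximations of integrals of Gaussian random fields. *Annals of Probability* 40.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. *Memoirs of the Faculty of Science, Kyushu University, Series A* 4.

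Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. *Journal of Econometrics* 1.
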